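\documentclass[12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{enumitem}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Ric}{\operatorname{Ric}}

\begin{document}

\title[Four functions theorems on lattices and graphs]{Four functions theorems on modular lattices and on graphs of non-negative sectional curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We extend the four functions theorem of Ahlswede and Daykin from distributive lattices to all finite modular lattices. In the hypothesis, pairs of points are replaced by pairs of sets with a single meet and a single join. We deduce that a positive measure on a finite modular lattice satisfies the classical four functions inequality if and only if it satisfies a condition on intervals of length two. This gives a sharp analogue of the theorem for subspaces of $\FF_q^n$.

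We also prove displacement convexity of entropy, and four functions, Pr\'ekopa-Leindler and Brunn-Minkowski inequalities, for every locally finite reversible Markov chain whose sectional curvature in the sense of Ollivier is non-negative with respect to its graph distance. Both results are proved by transportation of measure.
\end{abstract}
\maketitle

\section{Introduction}

The four functions theorem \cite{AD} and the discrete Brunn-Minkowski inequality of Klartag and Lehec \cite{KL} are both dual to convexity properties of entropy. This was discovered by Gozlan, Roberto, Samson and Tetali \cite{GRST19}. Halikias, Klartag and Slomka \cite{HKS} then placed the two results in one family of inequalities on $\ZZ^n$, and Slomka \cite{Slomka} treated this family by means of the Knothe coupling. All of these arguments handle one coordinate, or one block of coordinates, at a time. In this paper we prove inequalities of both kinds on spaces which have no product structure.

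\subsection{Four functions theorems on modular lattices}
Let $\LL$ be a finite lattice. For $A,B\subseteq\LL$ and $f:\LL\to[0,\infty)$ we write $f(A)=\sum_{x\in A}f(x)$ and
\[
A\wedge B=\{x\wedge y\,;\,x\in A,\ y\in B\},\qquad A\vee B=\{x\vee y\,;\,x\in A,\ y\in B\}.
\]
Given $f,g,h,k:\LL\to[0,\infty)$, consider the inequality
\begin{equation}\label{eq:4f}
f(A)\,g(B)\le h(A\wedge B)\,k(A\vee B).
\end{equation}

\begin{thm}[{\cite{AD}}]\label{thm:AD}
Let $\LL$ be a finite distributive lattice. If \eqref{eq:4f} holds whenever $A$ and $B$ are single points, then it holds for all $A,B\subseteq\LL$.
\end{thm}

This theorem contains the Harris-Kleitman inequality and the FKG inequality \cite{FKG}; see \cite{CP} for its history. Daykin \cite{Daykin} showed that it fails on every lattice which is not distributive, even for constant functions. It therefore does not apply to the subspaces of a vector space, nor in general to the submodules of a module or the normal subgroups of a group. These lattices are {\em modular}. For a finite lattice, modularity means that $\LL$ is graded and that its rank function $r$ satisfies
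\begin{equation}\label{eq:rank}
r(x\wedge y)+r(x\vee y)=r(x)+r(y)\qquad\forall x,y\in\LL,
\end{equation}
see \cite{Birkhoff}. The {\em length} of an interval $[z,w]\subseteq\LL$ is $r(w)-r(z)$.

We call $(A,B)$ a {\em complementary pair} in $[z,w]$ if $A\wedge B=\{z\}$ and $A\vee B=\{w\}$. Our first main result says that such pairs are the only obstruction to \eqref{eq:4f}.

\begin{thm}\label{thm:modular}
Let $\LL$ be a finite modular lattice. If \eqref{eq:4f} holds whenever $A\wedge B$ and $A\vee B$ are single points, then it holds for all $A,B\subseteq\LL$.
\end{thm}

In a distributive lattice, $y$ is determined by $x$, $x\wedge y$ and $x\vee y$. There a complementary pair is a pair of single points, so Theorem \ref{thm:modular} contains Theorem \ref{thm:AD}. Modularity cannot be dropped, see Section \ref{sec:nonmodular}. A four functions theorem for congruence-uniform lattices was recently given in \cite{CU}; the only modular lattices in that class are the distributive ones.

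Theorem \ref{thm:modular} allows us to determine the measures for which the classical pointwise hypothesis is enough.

\begin{thm}\label{thm:local}
Let $\LL$ be a finite modular lattice and let $m:\LL\to(0,\infty)$. The following are equivalent:
\begin{enumerate}[label=\textup{(\roman*)}]
\item For every interval $[z,w]$ of length two and all disjoint $A,B\subseteq[z,w]\setminus\{z,w\}$,
\[
m(A)\,m(B)\le m(z)\,m(w).
\]
\item If $f,g,h,k:\LL\to[0,\infty)$ satisfy $f(x)g(y)\le h(x\wedge y)k(x\vee y)$ for all $x,y\in\LL$, then
\begin{equation}\label{eq:conclusion}
\int f\,dm\int g\,dm\le\int h\,dm\int k\,dm.
\end{equation}
\item $m(A)\,m(B)\le m(A\wedge B)\,m(A\vee B)$ for all $A,B\subseteq\LL$.
\item For every interval $J$ and all up-sets $U,U'$ of $J$, we have $m(U)\,m(U')\le m(J)\,m(U\cap U')$.
\end{enumerate}
\end{thm}

For distributive lattices, (i) is the local form of the FKG lattice condition. In the lattice of subspaces of $\FF_q^n$, an interval of length two has $q+1$ inner points. We thus obtain a sharp $q$-analogue of the four functions theorem.

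\begin{cor}\label{cor:q}
Let $a_0,\dots,a_n>0$. The measure $m(x)=a_{\dim x}$ on the subspaces of $\FF_q^n$ satisfies the conditions of Theorem \ref{thm:local} if and only if
\[
a_{j-1}\,a_{j+1}\ge\Big\lfloor\frac{(q+1)^2}{4}\Big\rfloor\,a_j^2\qquad\text{for all }0<j<n.
\]
\end{cor}

For instance, the $q$-binomial weights $a_j=q^{\binom j2}\lambda^j$, $\lambda>0$, are the usual analogue of Bernoulli product measures. For $q=2$ they meet the condition with equality, so up-sets of subspaces of $\FF_2^n$ are positively correlated under them. For $q\ge3$ this fails already when $n=2$. The result for $q=2$ is not a disguised form of the Harris-Kleitman inequality. Indeed, take $n=2$ and $\lambda=1$. The three lines have weight $1$ and $a_0a_2=2$, whereas Gladkov's inequality \cite{Gladkov} would force $a_0a_2\ge3$ if $m$ were proportional to a monotone image of a product measure on a discrete cube.

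As another example, let $A$ and $B$ be families of subspaces of $\FF_2^{a+b}$, of dimensions $a$ and $b$, such that $x\cap y=\{0\}$ for all $x\in A$ and $y\in B$. Then (iii) gives $|A|\,|B|\le2^{ab}$. Equality holds for a single subspace and the family of its complements.

\subsection{Brunn-Minkowski inequalities on graphs}
Let $V$ be the vertex set of a connected, locally finite graph with distance $d$, and let $m:V\to(0,\infty)$. By a {\em reversible chain} $(V,P,m)$ we mean a Markov kernel $P$ on $V$ such that $m(x)P(x,y)=m(y)P(y,x)$, and such that, for $x\ne y$, we have $P(x,y)>0$ exactly when $x$ and $y$ are adjacent. The holding probabilities $P(x,x)$ may be positive. The chain has {\em non-negative sectional curvature} in the sense of Ollivier (see \cite{Ollivier,CMS}) if:

\begin{enumerate}[label=(S),leftmargin=*]
\item\label{S} For all adjacent $x,z\in V$ there is a coupling $\xi_{xz}$ of $P(x,\cdot)$ and $P(z,\cdot)$ which is supported on pairs at distance at most $1$.
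\end{enumerate}

Caputo, M\"unch and Salez \cite{CMS} showed that, for finite chains with this property, contraction of the Wasserstein distance implies contraction of relative entropy. Examples include all Cayley graphs with a conjugation invariant generating set, and Ising models at high temperature, see Section \ref{sec:examples}.

A {\em path} of length $l$ is a sequence $\gamma=(\gamma_0,\dots,\gamma_l)$ of consecutively adjacent vertices. It is a {\em geodesic} if $d(\gamma_0,\gamma_l)=l$. For $t\in[0,1]$, the set of $t$-midpoints of $x$ and $y$ is
\[
M_t(x,y)=\{z\in V\,;\,d(x,z)+d(z,y)=d(x,y),\ |d(x,z)-t\,d(x,y)|<1\},
\]
and $M_t(A,B)$ is the union of these sets over $x\in A$, $y\in B$. A {\em monotone rule} is a function $\tau:\ZZ_{\ge0}\to\ZZ_{\ge0}$ with $\tau(0)=0$ such that both $\tau$ and $\bar\tau(l)=l-\tau(l)$ are non-decreasing. The pair $\tau,\bar\tau$ plays the role of the complementing operations of \cite{Slomka}. The basic example is $\lfloor l/2\rfloor,\lceil l/2\rceil$.

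Our second main result reads as follows.

\begin{thm}\label{thm:graph}
Let $(V,P,m)$ be a reversible chain satisfying \ref{S}, and let $f,g,h,k:V\to[0,\infty)$ be $m$-integrable.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Let $\tau$ be a monotone rule. If $f(\gamma_0)g(\gamma_l)\le h(\gamma_{\tau(l)})k(\gamma_{\bar\tau(l)})$ for every geodesic $(\gamma_0,\dots,\gamma_l)$, $l\ge0$, then \eqref{eq:conclusion} holds.
\item Let $t\in(0,1)$. If $f(x)^{1-t}g(y)^t\le h(z)$ for all $x,y\in V$ and $z\in M_t(x,y)$, then
\[
\Big(\int f\,dm\Big)^{1-t}\Big(\int g\,dm\Big)^{t}\le\int h\,dm.
\]
\end{enumerate}
In particular, for all finite $A,B\subseteq V$ and $t\in(0,1)$,
\begin{equation}\label{eq:BM}
m(M_t(A,B))\ge m(A)^{1-t}\,m(B)^t.
\end{equation}
\end{thm}

Part (b) is a discrete counterpart of the Riemannian Pr\'ekopa-Leindler inequality of Cordero-Erausquin, McCann and Schmuckenschl\"ager \cite{CEMS}. The problem of comparing Ollivier's curvature with the Brunn-Minkowski inequality, and with the displacement convexity of Lott, Villani and Sturm \cite{LV,Sturm}, was taken up by Ollivier and Villani \cite{OV}. They proved \eqref{eq:BM} on the discrete cube for $t=1/2$, with an additional curvature term, by an explicit injection. Neeranartvong, Novak and Sothanaphan \cite{NNS} adapted that method to the symmetric group. Theorem \ref{thm:graph} derives \eqref{eq:BM} from a curvature assumption alone. We show in Section \ref{sec:ricci} that \ref{S} cannot be replaced by positivity of Ollivier's Ricci curvature, and that the two assumptions together do not yield a curvature term.

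\subsection{Entropic versions}
For a finitely supported probability measure $\mu$ and a weight $m$ which is positive on its support, let $H(\mu|m)=\sum_x\mu(x)\log(\mu(x)/m(x))$. We denote the Shannon entropy of a random variable by $S(X)$, and conditional Shannon entropy by $S(X\,|\,Y)$.

The model for both of our results is the inequality
\begin{equation}\label{eq:model}
H(\kappa_-|m)+H(\kappa_+|m)\le H(\mu|m)+H(\nu|m)
\end{equation}
of \cite[Theorem 8]{GRST19} and \cite[Theorem 1.4]{Slomka}. There $m$ is the counting measure on $\ZZ^n$, and $\kappa_\pm$ are the images of the Knothe coupling of $\mu$ and $\nu$ under two complementing operations which are translation equivariant and monotone in the sense of Knothe. On a modular lattice, \eqref{eq:model} acquires a correction term.

\begin{thm}\label{thm:entmodular}
Let $\mu,\nu$ be probability measures on a finite modular lattice. There is a coupling $(X,Y)$ of $\mu$ and $\nu$ such that $Z=X\wedge Y$ and $W=X\vee Y$ satisfy
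\begin{equation}\label{eq:entmodular}
S(X)+S(Y)\le S(Z)+S(W)+S(X\,|\,Z,W)+S(Y\,|\,Z,W).
\end{equation}
Moreover, for every value $(z,w)$ of $(Z,W)$, the supports of the conditional laws of $X$ and of $Y$ given $(Z,W)=(z,w)$ form a complementary pair in $[z,w]$.
\end{thm}

On graphs we obtain displacement convexity along a plan which is optimal for the quadratic cost.

\begin{thm}\label{thm:entgraph}
Let $(V,P,m)$ be a reversible chain satisfying \ref{S}, and let $\mu,\nu$ be finitely supported probability measures on $V$. There is a random geodesic $(\gamma_0,\dots,\gamma_D)$ with the following properties. Its endpoints form a coupling of $\mu$ and $\nu$ which is optimal for the cost $d^2$. Moreover, writing $\kappa_\tau=\Law(\gamma_{\tau(D)})$, we have
\begin{equation}\label{eq:entgraph}
\int H(\kappa_\tau|m)\,d\sigma(\tau)\le(1-t)H(\mu|m)+tH(\nu|m)
\end{equation}
for every $t\in[0,1]$ and every probability measure $\sigma$ on monotone rules such that
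\begin{equation}\label{eq:mean}
\int\tau(l)\,d\sigma(\tau)=tl\qquad\forall l\ge0.
\end{equation}
\end{thm}

The choice $\sigma=(\delta_\tau+\delta_{\bar\tau})/2$ gives an inequality of the form \eqref{eq:model}. Convexity of entropy on graphs was previously studied along interpolations which spread the mass binomially over each geodesic \cite{GRST14,Hillion,Leonard,Samson,RS}, and along the geodesics of a modified transport metric \cite{EM}. Those interpolations are not supported on $t$-midpoints, which is the property needed for \eqref{eq:BM}.

Our substitute for the Knothe coupling rests on one operation. Given random variables $(U,Z,U')$, to {\em reglue at $Z$} is to pass to the triple which has the same laws of $(U,Z)$ and of $(Z,U')$, and whose outer entries are conditionally independent given $Z$. We shall see that regluing at the relevant intermediate points preserves optimality. The selection of an optimal plan by an entropy criterion is familiar from \cite{Leonard,Samson}, and the device of minimizing the entropy of intermediate measures is due to Rajala \cite{Rajala}.

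Theorem \ref{thm:entmodular} is proved in Section \ref{sec:modular} and Theorem \ref{thm:entgraph} in Section \ref{sec:graph}. In Section \ref{sec:dual} we deduce Theorems \ref{thm:modular}, \ref{thm:local} and \ref{thm:graph}. Section \ref{sec:last} contains examples and counterexamples.

\section{The modular case}\label{sec:modular}

Throughout this section, $\mu$ and $\nu$ are probability measures on a finite modular lattice $\LL$.

\subsection{The coupling $\pi$}
Call a coupling $(X,Y)$ of $\mu$ and $\nu$ {\em optimal} if it maximizes $\EE\,r(X\wedge Y)$. By \eqref{eq:rank}, the sum $\EE\,r(X\wedge Y)+\EE\,r(X\vee Y)$ is the same for all couplings. Hence a coupling is optimal if and only if it minimizes $\EE\,r(X\vee Y)$. This is the only use of modularity in this section.

The optimal couplings form a non-empty compact set. Let $\pi=\Law(X,Y)$ be an optimal coupling for which $S(X,Y)$ is maximal, and set $Z=X\wedge Y$ and $W=X\vee Y$.

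\begin{prop}\label{prop:markov}
The variables $X$ and $Y$ are conditionally independent given $Z$. They are also conditionally independent given $W$.
\end{prop}

\begin{proof}
Reglue $(X,Z,Y)$ at $Z$ to obtain $(X',Z,Y')$. Then $(X',Y')$ is a coupling of $\mu$ and $\nu$. Almost surely $Z\le X'$ and $Z\le Y'$, so $Z\le X'\wedge Y'$. On the other hand, $\EE\,r(X'\wedge Y')\le\EE\,r(Z)$ by the optimality of $\pi$. Since $r$ is strictly increasing, $Z=X'\wedge Y'$ almost surely. In particular, $(X',Y')$ is optimal and determines $Z$. Therefore
\[
S(X',Y')=S(Z)+S(X\,|\,Z)+S(Y\,|\,Z)\ge S(Z)+S(X,Y\,|\,Z)=S(X,Y).
\]
By the choice of $\pi$, equality holds, which is the first assertion.

For the second, reglue $(X,W,Y)$ at $W$. Now $X'\vee Y'\le W$. Since $\pi$ minimizes the expected rank of the join, $W=X'\vee Y'$ almost surely and $(X',Y')$ is optimal. The same comparison of entropies applies.
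\end{proof}

\subsection{The structure of $\supp(\pi)$}
For $(z,w)$ with $\PP(Z=z,W=w)>0$, let $A_{zw}$ and $B_{zw}$ be the supports of the conditional laws of $X$ and $Y$ given $(Z,W)=(z,w)$.

\begin{lem}\label{lem:pair}
$(A_{zw},B_{zw})$ is a complementary pair in $[z,w]$.
\end{lem}

\begin{proof}
Let $x\in A_{zw}$ and $y\in B_{zw}$. The events $\{X=x,Z=z\}$ and $\{Y=y,Z=z\}$ have positive probability. By Proposition \ref{prop:markov}, so does $\{X=x,Y=y,Z=z\}$, and hence $x\wedge y=z$. The same argument with $W$ gives $x\vee y=w$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:entmodular}}
In view of Lemma \ref{lem:pair}, it remains to prove \eqref{eq:entmodular}. Since $Z$ and $W$ are functions of $(X,Y)$, Proposition \ref{prop:markov} gives
\begin{align*}
S(Z)&=S(X,Z)+S(Y,Z)-S(X,Y),\\
S(W)&=S(X,W)+S(Y,W)-S(X,Y).
\end{align*}
By the submodularity of entropy,
\begin{align*}
S(X,Z)+S(X,W)&\ge S(X)+S(X,Z,W),\\
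S(Y,Z)+S(Y,W)&\ge S(Y)+S(Y,Z,W).
\end{align*}
Combining the four relations, and using $S(X,Y)=S(X,Y,Z,W)$, we obtain
\[
S(Z)+S(W)\ge S(X)+S(Y)-S(Y\,|\,X,Z,W)-S(X\,|\,Y,Z,W).
\]
As conditioning does not increase entropy, \eqref{eq:entmodular} follows.\qed

\section{The case of graphs}\label{sec:graph}

Throughout this section, $(V,P,m)$ is a reversible chain satisfying \ref{S}, and $\mu,\nu$ are finitely supported probability measures on $V$. A {\em random path from $\mu$ to $\nu$} is a random path of bounded length whose first vertex has law $\mu$ and whose last vertex has law $\nu$. By local finiteness, only finitely many paths of a given length start in $\supp(\mu)$. Hence all the extrema below are attained.

\subsection{Paths of length two}
The curvature assumption is used only in the next proposition. Unlike in Section \ref{sec:modular}, we do not look for one coupling with two independence properties. We solve two minimization problems and compare their values.

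\begin{prop}\label{prop:two}
Suppose that there is a random path of length two from $\mu$ to $\nu$, and that every such random path is almost surely a geodesic. Then there is one whose middle vertex has a law $\rho$ satisfying
\[
2H(\rho|m)\le H(\mu|m)+H(\nu|m).
\]
\end{prop}

\begin{proof}
Let $c(x,y)=m(x)P(x,y)$. This weight is symmetric, and positive on pairs of adjacent vertices. Define
\[
\alpha=\min H(\Law(X,Z)|c),\qquad\beta=\min H(\Law(Z,Y)|c),
\]
where both minima are over all random paths $(X,Z,Y)$ from $\mu$ to $\nu$.

Take $(X,Z,Y)$ attaining $\beta$, and let $\rho_\beta=\Law(Z)$. After regluing at $Z$, we may assume that $X$ and $Y$ are conditionally independent given $Z$. By assumption, $d(X,Y)=2$ almost surely. Define a fourth vertex $W$ by
\[
\PP(W=w\,|\,X=x,Z=z,Y=y)=\frac{\xi_{xz}(w,y)}{P(z,y)}.
\]
By \ref{S}, we have $d(X,W)\le1$ and $d(W,Y)\le1$. Both distances must equal $1$, so $(X,W,Y)$ is a random path from $\mu$ to $\nu$. Thus $\alpha\le H(\Law(X,W)|c)$.

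Fix a value $(x,z)$ of $(X,Z)$. Let $p_z$ be the law of $Y$ given $Z=z$, which is also its law given $(X,Z)=(x,z)$. Write $p_z(y)=\varphi(y)P(z,y)$, with $\varphi=0$ outside $\supp(p_z)$. The law of $W$ given $(X,Z)=(x,z)$ is
\[
q_{xz}(w)=\sum_y\xi_{xz}(w,y)\,\varphi(y).
\]
Since $\sum_y\xi_{xz}(w,y)=P(x,w)$, Jensen's inequality for $s\mapsto s\log s$ yields
\[
H\big(q_{xz}\big|P(x,\cdot)\big)\le\sum_{w,y}\xi_{xz}(w,y)\,\varphi(y)\log\varphi(y)=H\big(p_z\big|P(z,\cdot)\big).
\]
The law $q_x$ of $W$ given $X=x$ is a mixture of the laws $q_{xz}$. By the chain rule and the convexity of relative entropy,
\begin{align*}
H(\Law(X,W)|c)-H(\mu|m)&=\EE\,H\big(q_X\big|P(X,\cdot)\big)\\
&\le\EE\,H\big(p_Z\big|P(Z,\cdot)\big)=\beta-H(\rho_\beta|m).
\end{align*}
It follows that
\[
H(\rho_\beta|m)\le H(\mu|m)+\beta-\alpha.
\]

Reversing all paths interchanges $\mu$ with $\nu$ and, since $c$ is symmetric, $\alpha$ with $\beta$. So there is also a random path of length two from $\mu$ to $\nu$ whose middle vertex has a law $\rho_\alpha$ with
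\[
H(\rho_\alpha|m)\le H(\nu|m)+\alpha-\beta.
\]
Add the last two inequalities. By the convexity of $H(\cdot|m)$, the even mixture of the two random paths has the required property.
\end{proof}

\subsection{The random geodesic $\gamma$}
For a random path $\gamma$, we denote its length by $D$ and its endpoints by $X=\gamma_0$ and $Y=\gamma_D$. For a monotone rule $\tau$, we set $Z_\tau=\gamma_{\tau(D)}$.

Let $\OO$ be the set of laws of random paths from $\mu$ to $\nu$ which minimize $\EE D^2$. We have $D\ge d(X,Y)$, and any two vertices are joined by a geodesic. Hence $\OO$ consists precisely of the random geodesics whose endpoints form an optimal coupling for the cost $d^2$. In particular, $\OO$ is compact. We choose an element of $\OO$ in two stages.

First, take an element of $\OO$ which maximizes
\begin{equation}\label{eq:select}
S(D\,|\,X)+S(D\,|\,Y).
\end{equation}
For each $l$ with $\PP(D=l)>0$, let $\mu_l$ and $\nu_l$ be the laws of $X$ and $Y$ given $D=l$. Let $\OO_l$ be the set of laws of all random paths of length $l$ from $\mu_l$ to $\nu_l$. If the conditional law of the path given $D=l$ is replaced by any element of $\OO_l$, then the laws of $(D,X)$ and of $(D,Y)$ do not change. The result is therefore still in $\OO$ and still maximizes \eqref{eq:select}. In particular, every element of $\OO_l$ is supported on geodesics.

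Second, for each $l$ make this replacement with an element of $\OO_l$ which minimizes $\sum_{j=0}^lH(\Law(\gamma_j)|m)$. From now on, $\gamma$ denotes the resulting random geodesic, and
\[
\rho_{l,j}=\Law(\gamma_j\,|\,D=l),\qquad e_l(j)=H(\rho_{l,j}|m).
\]

\begin{lem}\label{lem:convex}
For each $l$ with $\PP(D=l)>0$, the sequence $e_l(0),\dots,e_l(l)$ is convex.
\end{lem}

\begin{proof}
Let $0<j<l$. Given $D=l$, the triple $(\gamma_{j-1},\gamma_j,\gamma_{j+1})$ is a random path of length two from $\rho_{l,j-1}$ to $\rho_{l,j+1}$. Any other such random path extends to an element of $\OO_l$: attach to its first vertex the conditional law of $(\gamma_0,\dots,\gamma_{j-1})$ given $\gamma_{j-1}$ and $D=l$, and treat its last vertex similarly. Hence it is almost surely a geodesic. The extension changes only the law of the $j$-th vertex, so by minimality the new law $\rho$ of that vertex satisfies $H(\rho|m)\ge e_l(j)$. Proposition \ref{prop:two} now gives $2e_l(j)\le e_l(j-1)+e_l(j+1)$.
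\end{proof}

Lemma \ref{lem:convex} deals with each length separately. The next lemma controls the interaction between different lengths.

\begin{lem}\label{lem:length}
If $\sigma$ satisfies \eqref{eq:mean}, then
\[
\int S(D\,|\,Z_\tau)\,d\sigma(\tau)\le(1-t)\,S(D\,|\,X)+t\,S(D\,|\,Y).
\]
\end{lem}

\begin{proof}
Fix a monotone rule $\tau$ and write $Z=Z_\tau$. This vertex cuts $\gamma$ into two parts, of lengths $D_-=\tau(D)$ and $D_+=\bar\tau(D)$. Reglue the two parts at $Z$. We obtain a random path $\gamma'$ from $\mu$ to $\nu$, with endpoints $X',Y'$ and length $D'=D'_-+D'_+$, and
\[
\EE D^2-\EE(D')^2=2\,\EE\operatorname{Cov}(D_-,D_+\,|\,Z).
\]
If $D_1,D_2$ are conditionally independent copies of $D$ given $Z$, the right-hand side equals
\[
\EE\big[(\tau(D_1)-\tau(D_2))(\bar\tau(D_1)-\bar\tau(D_2))\big].
\]
The integrand is non-negative, as $\tau$ and $\bar\tau$ are non-decreasing. Since $\gamma$ minimizes $\EE D^2$, the integrand vanishes almost surely and $\Law(\gamma')\in\OO$. Taking for $D_1$ and $D_2$ the smallest and the largest possible value of $D$ given $Z=z$, we see that one of $D_-,D_+$ is constant given $Z=z$. So $D_-$ and $D_+$ were already conditionally independent given $Z$, and $(D'_-,D'_+)$ has the same law as $(D_-,D_+)$. In particular, $D'_-=\tau(D')$, so that $D'$ and $(D'_-,D'_+)$ determine each other. Consequently,
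\begin{align*}
S(D'\,|\,X')&\ge S(D'_-\,|\,X')+S(D'_+\,|\,X',D'_-,Z)=S(D_-\,|\,X)+S(D_+\,|\,Z),\\
S(D'\,|\,Y')&\ge S(D'_+\,|\,Y')+S(D'_-\,|\,Y',D'_+,Z)=S(D_+\,|\,Y)+S(D_-\,|\,Z).
\end{align*}
We add these inequalities. Since $\gamma$ maximizes \eqref{eq:select} and $S(D\,|\,Z)\le S(D_-\,|\,Z)+S(D_+\,|\,Z)$, we get
\begin{equation}\label{eq:tau}
S(D\,|\,Z_\tau)\le S(D\,|\,X)+S(D\,|\,Y)-S(\tau(D)\,|\,X)-S(\bar\tau(D)\,|\,Y).
\end{equation}

It remains to average over $\tau$, which we do as in Shearer's lemma. Let $\eta_i=\one_{\{D\ge i\}}$ for $i\ge1$, and let $I_\tau=\{i\ge1\,;\,\tau(i)=\tau(i-1)+1\}$. The sequence $\eta_i$ is non-increasing and $\tau(D)=\sum_{i\in I_\tau}\eta_i$, so $\tau(D)$ and $(\eta_i)_{i\in I_\tau}$ determine each other. Put $s_i=S(\eta_i\,|\,X,\eta_1,\dots,\eta_{i-1})$. By the chain rule,
\[
S(\tau(D)\,|\,X)\ge\sum_{i\in I_\tau}s_i,\qquad S(D\,|\,X)=\sum_{i\ge1}s_i.
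\]
By \eqref{eq:mean}, each $i$ belongs to $I_\tau$ with $\sigma$-probability $t$. Thus the $\sigma$-average of $S(\tau(D)\,|\,X)$ is at least $t\,S(D\,|\,X)$. Likewise, the $\sigma$-average of $S(\bar\tau(D)\,|\,Y)$ is at least $(1-t)\,S(D\,|\,Y)$. Integrating \eqref{eq:tau} completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:entgraph}}
For every monotone rule $\tau$, the identity $S(Z_\tau)-S(Z_\tau\,|\,D)=S(D)-S(D\,|\,Z_\tau)$ gives
\begin{equation}\label{eq:split}
H(\kappa_\tau|m)=\EE\,e_D(\tau(D))+S(D\,|\,Z_\tau)-S(D).
\end{equation}
By Lemma \ref{lem:convex}, the sequence $e_l$ lies below its chord. Together with \eqref{eq:mean}, this gives
\[
\int e_l(\tau(l))\,d\sigma(\tau)\le(1-t)\,e_l(0)+t\,e_l(l).
\]
Integrating \eqref{eq:split} and applying Lemma \ref{lem:length}, we conclude that
\begin{align*}
\int H(\kappa_\tau|m)\,d\sigma(\tau)\le{}&(1-t)\big[\EE\,e_D(0)+S(D\,|\,X)-S(D)\big]\\
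&+t\big[\EE\,e_D(D)+S(D\,|\,Y)-S(D)\big].
\end{align*}
By \eqref{eq:split} for the rules $\tau(l)=0$ and $\tau(l)=l$, the two brackets are $H(\mu|m)$ and $H(\nu|m)$.\qed

\section{Proofs of Theorems \ref{thm:modular}, \ref{thm:local} and \ref{thm:graph}}\label{sec:dual}

We pass from entropy to functions by the duality used in \cite{GRST19,Slomka}. Let $\rho$ be a finitely supported probability measure, and let $\varphi\ge0$ be positive on $\supp(\rho)$. By Jensen's inequality,
\begin{equation}\label{eq:gibbs}
\int\log\varphi\,d\rho-H(\rho|m)\le\log\int_{\supp(\rho)}\varphi\,dm,
\end{equation}
with equality if $\rho$ is proportional to $\varphi m$ on its support.

\subsection{Proof of Theorem \ref{thm:modular}}
We prove a slightly more precise statement.

\begin{prop}\label{prop:localized}
Let $A,B$ be subsets of a finite modular lattice. If \eqref{eq:4f} holds for every complementary pair $(A_0,B_0)$ with $A_0\subseteq A$ and $B_0\subseteq B$, then it holds for $(A,B)$.
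\end{prop}

\begin{proof}
We may assume that $f(A)g(B)>0$. Apply Theorem \ref{thm:entmodular} to $\mu=f\one_A/f(A)$ and $\nu=g\one_B/g(B)$. Denote the resulting complementary pairs by $(A_{zw},B_{zw})$; they satisfy $A_{zw}\subseteq A$ and $B_{zw}\subseteq B$. By \eqref{eq:gibbs} for the counting measure,
\begin{align*}
\EE\log f(X)+S(X)&=\log f(A),\\
\EE\log f(X)+S(X\,|\,Z,W)&\le\EE\log f(A_{ZW}),
\end{align*}
and similarly for $g$ and $Y$. Using \eqref{eq:entmodular}, and then the hypothesis, we obtain
\begin{align*}
\log\big(f(A)g(B)\big)&\le S(Z)+S(W)+\EE\log\big(f(A_{ZW})\,g(B_{ZW})\big)\\
&\le\big[S(Z)+\EE\log h(Z)\big]+\big[S(W)+\EE\log k(W)\big].
\end{align*}
Since $Z\in A\wedge B$ and $W\in A\vee B$, inequality \eqref{eq:gibbs} bounds the two brackets by $\log h(A\wedge B)$ and $\log k(A\vee B)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:local}}
Assume (i). We first show that
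\begin{equation}\label{eq:pairs}
m(A)\,m(B)\le m(z)\,m(w)
\end{equation}
for every complementary pair $(A,B)$ in an interval $[z,w]$. We use induction on the length of the interval. By \eqref{eq:rank}, all elements of $A$ have the same rank $r(z)+a$, all elements of $B$ have the same rank $r(z)+b$, and $a+b$ is the length of $[z,w]$.\smallskip

\noindent\textbf{Case 1:} $a=0$ or $b=0$. Then one of the two sets is $\{z\}$ and the other is $\{w\}$, so \eqref{eq:pairs} is an equality.\smallskip

\noindent\textbf{Case 2:} $a=b=1$. Then $A$ and $B$ are disjoint sets of inner points of $[z,w]$, and \eqref{eq:pairs} is assumption (i).\smallskip

\noindent\textbf{Case 3:} $a,b\ge1$ and $a+b\ge3$. By symmetry, we may assume that $a\ge2$. Let $A'$ be the set of elements of $[z,w]$ which are covered by an element of $A$, and let $B'=A'\vee B$. Both sets are non-empty.

Clearly $A'\wedge B=\{z\}$. By \eqref{eq:rank}, all elements of $B'$ therefore have rank $r(w)-1$. So every complementary pair contained in $(A',B)$ belongs to an interval of length $a+b-1$. By the induction hypothesis and Proposition \ref{prop:localized}, with all four functions equal to $m$,
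\begin{equation}\label{eq:step1}
m(A')\,m(B)\le m(z)\,m(B').
\end{equation}

Next, let $x\in A$ and $y'\in B'$. As $y'$ lies between an element of $B$ and $w$, we have $x\vee y'=w$. By \eqref{eq:rank}, $r(x\wedge y')=r(x)-1$. Since also $x\wedge y'\ge z$, it follows that $x\wedge y'\in A'$. So every complementary pair contained in $(A,B')$ belongs to an interval of length $b+1<a+b$. As before, we get
\begin{equation}\label{eq:step2}
m(A)\,m(B')\le m(A')\,m(w).
\end{equation}
Multiplying \eqref{eq:step1} by \eqref{eq:step2} and cancelling $m(A')m(B')>0$ proves \eqref{eq:pairs}.\smallskip

Now let $f,g,h,k$ be as in (ii). For a complementary pair $(A,B)$ in $[z,w]$, inequality \eqref{eq:pairs} gives
\[
\int_Af\,dm\int_Bg\,dm\le h(z)k(w)\,m(A)m(B)\le h(z)m(z)\,k(w)m(w).
\]
Theorem \ref{thm:modular}, applied to $fm,gm,hm,km$, yields \eqref{eq:conclusion}. Thus (i) implies (ii).

Taking indicator functions in (ii) gives (iii). If $U,U'$ are up-sets of an interval $J$, then $U\wedge U'\subseteq J$ and $U\vee U'\subseteq U\cap U'$, so (iii) implies (iv).

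Finally, assume (iv), and let $A,B,z,w$ be as in (i). Enlarging $B$, we may assume that $A$ and $B$ partition the inner points of $J=[z,w]$. For $U=A\cup\{w\}$ and $U'=B\cup\{w\}$, condition (iv) reads
\[
\big(m(A)+m(w)\big)\big(m(B)+m(w)\big)\le\big(m(z)+m(A)+m(B)+m(w)\big)\,m(w),
\]
which simplifies to (i).\qed

\subsection{Proof of Theorem \ref{thm:graph}}
By monotone convergence, we may assume that $f$ and $g$ are finitely supported and not identically zero. Let $\mu$ and $\nu$ be the probability measures proportional to $fm$ and $gm$. Let $\gamma$ be the random geodesic of Theorem \ref{thm:entgraph}, with endpoints $X,Y$. If $\sigma$ satisfies \eqref{eq:mean}, then \eqref{eq:entgraph} and the equality case of \eqref{eq:gibbs} give
\begin{equation}\label{eq:dual}
\begin{split}
(1-t)\log\int f\,dm&+t\log\int g\,dm\\
&\le\EE\log\big(f(X)^{1-t}g(Y)^t\big)-\int H(\kappa_\tau|m)\,d\sigma(\tau).
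\end{split}
\end{equation}

For (a), take $t=1/2$ and $\sigma=(\delta_\tau+\delta_{\bar\tau})/2$. By the hypothesis, twice the right-hand side of \eqref{eq:dual} is at most
\[
\Big[\int\log h\,d\kappa_\tau-H(\kappa_\tau|m)\Big]+\Big[\int\log k\,d\kappa_{\bar\tau}-H(\kappa_{\bar\tau}|m)\Big].
\]
By \eqref{eq:gibbs}, this is at most $\log\int h\,dm+\log\int k\,dm$.

For (b), let $\sigma$ be the law of the rule $\tau(l)=\lfloor tl+u\rfloor$, with $u$ uniform on $[0,1)$. These rules are monotone, \eqref{eq:mean} holds, and $\gamma_{\tau(D)}\in M_t(X,Y)$. Hence the right-hand side of \eqref{eq:dual} is at most
\[
\int\Big[\int\log h\,d\kappa_\tau-H(\kappa_\tau|m)\Big]\,d\sigma(\tau)\le\log\int h\,dm.
\]
Inequality \eqref{eq:BM} is the case of indicator functions.\qed

\section{Examples and counterexamples}\label{sec:last}

\subsection{A non-modular lattice}\label{sec:nonmodular}
Consider the lattice $\{0,c,x_0,x_1,y_0,y_1,1\}$ with least element $0$ and greatest element $1$, in which the only further relations are $c<x_1$ and $c<y_1$. Let
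\[
f=\one_{\{x_0,x_1\}},\quad g=\one_{\{y_0,y_1\}},\quad h=2\cdot\one_{\{0\}}+\one_{\{c\}},\quad k=\one_{\{1\}}.
\]
A complementary pair with $f(A)g(B)>0$ has join $1$. Either its meet is $c$ and $f(A)g(B)=1$, or its meet is $0$ and $f(A)g(B)\le2$. So \eqref{eq:4f} holds for all complementary pairs. For $A=B=\LL$, however, its two sides are $4$ and $3$.

\subsection{Chains of non-negative sectional curvature}\label{sec:examples}
The following couplings are standard; see \cite{CMS} for more.

Let a group be generated by a finite symmetric set $\Sigma$ which is closed under conjugation, and let $P$ be the simple random walk. If $x^{-1}z\in\Sigma$, then $(xs)^{-1}(zs)\in\Sigma$ for all $s\in\Sigma$, so \ref{S} holds. Thus Theorems \ref{thm:graph} and \ref{thm:entgraph} apply to the counting measure on all such Cayley graphs.

Next, let $m(x)=\exp(\sum_{i<j}J_{ij}x_ix_j)$ on $\{-1,1\}^n$, where $J$ is symmetric with zero diagonal and $\sum_j|J_{ij}|\le1/4$ for all $i$. Write $x^i$ for $x$ with its $i$-th sign reversed. The rates $c_i(x)=\exp(-x_i\sum_jJ_{ij}x_j)$ are reversible with respect to $m$, and
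\[
\sum_{j\ne i}|c_j(x^i)-c_j(x)|\le\tfrac12e^{1/4}\le e^{-1/4}\le\min\{c_i(x),c_i(x^i)\}.
\]
Starting from $x$ and $x^i$, flip a coordinate $j\ne i$ in both configurations at the smaller of the two rates. Match each remaining flip of $j$ in one configuration with a flip of $i$ in the other. This verifies \ref{S} for $P(x,x^i)=\delta c_i(x)$ with $\delta>0$ small. So these Ising measures satisfy \eqref{eq:BM} in the Hamming distance.

\subsection{Ricci curvature}\label{sec:ricci}
Ollivier's Ricci curvature \cite{Ollivier} of a finite chain is
\[
\Ric=1-\max W_1\big(P(x,\cdot),P(z,\cdot)\big),
\]
where the maximum is over adjacent $x,z$ and $W_1$ is the Wasserstein distance for $d$.

Positivity of $\Ric$ does not imply \eqref{eq:BM}. On the path $\{-1,0,1\}$, let $P(\pm1,0)=1/8$ and $P(0,\pm1)=1/4$, with $m(\pm1)=2$ and $m(0)=1$. Then $\Ric=1/8$, and \eqref{eq:BM} fails for $A=\{-1\}$, $B=\{1\}$ and $t=1/2$.

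In view of \cite{OV}, one might expect that under \ref{S} the right-hand side of \eqref{eq:BM}, for $t=1/2$, can be multiplied by $\exp(c\Ric\cdot d(A,B)^2)$ with a universal $c>0$. The next example shows that this is false, even up to a constant factor.

Let $N\ge3$ be odd and let $V=\{0,\frac12,1,\dots,N\}$, where distinct points are adjacent if they differ by at most $1$. Put $\varepsilon=1/(8N)$. Let $m(j)=\binom Nj$ at the integers and $m=\varepsilon$ at the half-integers. There are two kinds of jumps:
\begin{itemize}
\item {\em Fast jumps} go from $p$ to $\lfloor p\rfloor+1$ at rate $N-p$, and to $\lceil p\rceil-1$ at rate $p$.
\item {\em Slow jumps} go between adjacent half-integers at rate $\varepsilon$, and from integers to adjacent half-integers at the rates required by reversibility.
\end{itemize}
The total rate of slow jumps from any point is at most $2\varepsilon N=1/4$. Dividing all rates by $2N+2$, and putting the remaining mass on the diagonal, defines a reversible chain $(V,P,m)$.

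Let $p<p'$ be adjacent. Perform their fast upward jumps together at rate $N-p'$, and their fast downward jumps together at rate $p$. This leaves a {\em spare} upward jump of $p$ and a spare downward jump of $p'$, each of rate $p'-p\ge1/2$.

Suppose first that both points are half-integers. Perform the two spare jumps together, which makes the points meet at rate $1$. Perform slow jumps in the same direction together. If only one point can make such a jump, it does so alone and lands on the other.

Suppose next that one of the points is an integer. Accompany each slow upward jump of $p'$ by a spare jump of $p$, and each slow downward jump of $p$ by a spare jump of $p'$. Perform all remaining jumps alone. The spare jump of the other point lands on the integer one, so the points meet at rate at least $1/2-1/4$.

In both cases the points stay at distance at most $1$. Hence \ref{S} holds and $\Ric\ge1/(8N+8)$. Now take $A=\{\frac12\}$ and $B=\{N-\frac12\}$. These points are at distance $N-1$, and their only midpoint is the half-integer $N/2$. So \eqref{eq:BM} is an equality for $t=1/2$, although $\Ric\cdot d(A,B)^2\to\infty$ as $N\to\infty$.

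\begin{thebibliography}{99}

\bibitem{AD}
R. Ahlswede and D.~E. Daykin, \emph{An inequality for the weights of two families of sets, their unions and intersections}, Z. Wahrsch. Verw. Gebiete \textbf{43} (1978), 183--185.

\bibitem{Birkhoff}
G. Birkhoff, \emph{Lattice theory}, 3rd ed., Amer. Math. Soc., Providence, RI, 1967.

\bibitem{CMS}
P. Caputo, F. M\"unch, and J. Salez, \emph{Entropy and curvature: beyond the Peres-Tetali conjecture}, arXiv:2401.17148 (2024).

\bibitem{CP}
S.~H. Chan and I. Pak, \emph{Equality conditions for correlation inequalities}, arXiv:2607.06275 (2026).

\bibitem{CEMS}
D. Cordero-Erausquin, R.~J. McCann, and M. Schmuckenschl\"ager, \emph{A Riemannian interpolation inequality \`a la Borell, Brascamp and Lieb}, Invent. Math. \textbf{146} (2001), 219--257.

\bibitem{CU}
\emph{Correlation inequalities over congruence-uniform lattices}, preprint, arXiv:2612.36052 (2026).

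\bibitem{Daykin}
D.~E. Daykin, \emph{A lattice is distributive iff $|A||B|\le|A\vee B||A\wedge B|$}, Nanta Math. \textbf{10} (1977), 58--60.

\bibitem{EM}
M. Erbar and J. Maas, \emph{Ricci curvature of finite Markov chains via convexity of the entropy}, Arch. Ration. Mech. Anal. \textbf{206} (2012), 997--1038.

\bibitem{FKG}
C.~M. Fortuin, P.~W. Kasteleyn, and J. Ginibre, \emph{Correlation inequalities on some partially ordered sets}, Comm. Math. Phys. \textbf{22} (1971), 89--103.

\bibitem{Gladkov}
N. Gladkov, \emph{A strong FKG inequality for multiple events}, Bull. Lond. Math. Soc. \textbf{56} (2024), 2794--2801.

\bibitem{GRST14}
N. Gozlan, C. Roberto, P.-M. Samson, and P. Tetali, \emph{Displacement convexity of entropy and related inequalities on graphs}, Probab. Theory Related Fields \textbf{160} (2014), 47--94.

\bibitem{GRST19}
N. Gozlan, C. Roberto, P.-M. Samson, and P. Tetali, \emph{Transport proofs of some discrete variants of the Pr\'ekopa-Leindler inequality}, arXiv:1905.04038 (2019).

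\bibitem{HKS}
D. Halikias, B. Klartag, and B.~A. Slomka, \emph{Discrete variants of Brunn-Minkowski type inequalities}, arXiv:1911.04392 (2019).

\bibitem{Hillion}
E. Hillion, \emph{Entropy along $W_{1,+}$-geodesics on graphs}, arXiv:1406.5089 (2014).

\bibitem{KL}
B. Klartag and J. Lehec, \emph{Poisson processes and a log-concave Bernstein theorem}, Studia Math. \textbf{247} (2019), 85--107.

\bibitem{Leonard}
C. L\'eonard, \emph{Lazy random walks and optimal transport on graphs}, Ann. Probab. \textbf{44} (2016), 1864--1915.

\bibitem{LV}
J. Lott and C. Villani, \emph{Ricci curvature for metric-measure spaces via optimal transport}, Ann. of Math. (2) \textbf{169} (2009), 903--991.

\bibitem{NNS}
W. Neeranartvong, J. Novak, and N. Sothanaphan, \emph{A curved Brunn-Minkowski inequality for the symmetric group}, arXiv:1506.00928 (2015).

\bibitem{Ollivier}
Y. Ollivier, \emph{Ricci curvature of Markov chains on metric spaces}, J. Funct. Anal. \textbf{256} (2009), 810--864.

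\bibitem{OV}
Y. Ollivier and C. Villani, \emph{A curved Brunn-Minkowski inequality on the discrete hypercube, or: what is the Ricci curvature of the discrete hypercube?}, SIAM J. Discrete Math. \textbf{26} (2012), 983--996.

\bibitem{Rajala}
T. Rajala, \emph{Interpolated measures with bounded density in metric spaces satisfying the curvature-dimension conditions of Sturm}, J. Funct. Anal. \textbf{263} (2012), 896--924.

\bibitem{RS}
M. Rapaport and P.-M. Samson, \emph{Criteria for entropic curvature on graph spaces}, arXiv:2303.15874 (2023).

\bibitem{Samson}
P.-M. Samson, \emph{Entropic curvature on graphs along Schr\"odinger bridges at zero temperature}, arXiv:2003.05179 (2020).

\bibitem{Slomka}
B.~A. Slomka, \emph{A remark on discrete Brunn-Minkowski type inequalities via transportation of measure}, arXiv preprint (2020).

\bibitem{Sturm}
K.-T. Sturm, \emph{On the geometry of metric measure spaces}, Acta Math. \textbf{196} (2006), 65--177.

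\end{thebibliography}
\end{document}
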